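# Designing Rating Systems that Guarantee Mutual Security: Seeds, Patience and a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rating system can make it an equilibrium for autonomous systems (ASs) to filter the traffic they send to one another. However, its rewards consist of filtered traffic, so it is also an equilibrium for nobody to filter. We determine how much security can be guaranteed in *every* equilibrium when some "seed" ASs always invest. The rating agency has no money and monitors with errors. It commits to its rules and controls the settings of deployed filters. For public rating systems on any network, the best guarantee is the least fixed point of an explicit map, up to an arbitrarily small slack in cost and deployment and a constant factor in the ASs' horizon. If every AS is reachable from a seed, this guarantee approaches the best equilibrium deployment as the horizon grows. The horizon required has a sharp threshold. Consider connected $d$-regular graphs with $N$ nodes, unit traffic and cost-benefit ratio $k<d$. If $k<2\sqrt{d-1}$, one seed and a horizon independent of $N$ guarantee nearly full deployment. If $k>2\sqrt{d-1}$ and the graph is near-Ramanujan, the horizon required with $s=o(N)$ seeds is $(N/s)^{\alpha+o(1)}$, where $\alpha>1/2$ solves $(d-1)^\alpha+(d-1)^{1-\alpha}=k$. Confidential ratings remove this barrier if ASs cannot observe the quality of their inbound traffic. In that setting, whenever two-level ratings are strictly incentive-compatible, we give an exact condition for full deployment to be guaranteed.**

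## I. Introduction

Outbound traffic control is paid for by the AS that deploys it and protects only the ASs that receive its traffic. Xu, Zhang and van der Schaar [1] showed that a Rating Agency (RA) can overcome this externality by directing better filtering to ASs with good ratings. They designed two-level rating systems under which compliance is an equilibrium. The governing network quantity is the *critical traffic*, the least inbound traffic that a deploying AS receives from the other deploying ASs.

Incentive compatibility does not by itself get the technology deployed. If no AS invests, a good rating is worthless and no AS wants to start. This is the bootstrapping problem of Internet security [3][4]. The usual remedy is to regulate or sponsor some early adopters, which we call *seeds*. With the design of [1] this can be very expensive: in the examples of Section VI, at least half of all ASs must be seeds.

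We ask what the RA can guarantee in the worst equilibrium when it may use any history-dependent rule. As in [1], the RA commits to its rule and chooses the settings of deployed filters, but it can neither pay an AS nor force it to invest. Patience is measured by the *horizon* $H=1/(1-\delta)$, where $\delta$ is the discount factor.

**Public Ratings**: We bound the best guarantee from above and below by the output of an *Iterative Addition* algorithm (Theorem 1). The bounds match up to an arbitrarily small slack and a network-independent factor in $H$. If every AS is reachable from a seed, then as $H\to\infty$ a system with a unique equilibrium approaches the highest deployment of any equilibrium of any system (Theorem 2). The construction announces a distant, gradual wind-down in which deployment retreats to the seeds. Each stage of the wind-down pays for the stage before it, so backward induction forces investment today.

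**The Spectral Threshold**: Consider connected undirected graphs with unit traffic whose degrees exceed the cost-benefit ratio. Whether an arbitrary single seed suffices at a bounded horizon is decided by a *local spectral radius* (Theorem 3). For the class of $d$-regular graphs this threshold is $2\sqrt{d-1}$, whereas the critical traffic is $d$. Between these values we find the exact exponent of the horizon that public systems need on near-Ramanujan graphs, for every placement of $o(N)$ seeds (Theorem 4). At the threshold the exponent jumps from $0$ to $1/2$.

**Confidential Ratings**: Suppose that the RA can send private messages, that ASs do not observe their inbound quality, and that the design of [1] is strictly incentive-compatible. We give a necessary and sufficient condition, for every network and discount factor, for full deployment to be guaranteed (Theorem 5). On connected graphs with unit traffic and one seed, the condition does not depend on the graph.

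Section II gives the model. Section III treats public systems, Section IV the topology, and Section V confidential systems. Section VI gives examples, Section VII reviews related works, and Section VIII concludes.

## II. System Model

### *A. The security investment game*

The ASs are $\mathcal N=\{1,\dots,N\}$. AS $j$ sends traffic $\lambda_{j,i}\ge0$ to AS $i$, and $\lambda_{i,i}=0$. For a vector $x$ and a set $P$ write
$$\nu_i(x)=\sum_j\lambda_{j,i}x_j,\qquad \nu_i(P)=\nu_i(\mathbf 1_P),\qquad \nu_i=\nu_i(\mathcal N),\qquad \mu_i=\sum_j\lambda_{i,j}.$$
The period length is fixed and normalized to one. In each period $t=0,1,\dots$ the RA sets filtering qualities $q_{j,i}(t)\in[0,1]$. The ASs then simultaneously choose whether to invest, $a_i(t)\in\{0,1\}$, at cost $c>0$.

Traffic from $j$ to $i$ contains malware with probability $\overline p-b\,a_jq_{j,i}$, where $b=\overline p-\underline p>0$ is the largest reduction that a filter can achieve. Relative to a network without filters, the payoff of AS $i$ is
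$$u_i(t)=b\sum_j\lambda_{j,i}\,a_j(t)\,q_{j,i}(t)-c\,a_i(t).$$
Payoffs are discounted by $\delta\in(0,1)$. We put $H=1/(1-\delta)$ and $k=c/b$.

The RA observes signals $s_i(t)\in\{0,1\}$. Independently across ASs and periods, $s_i(t)\ne a_i(t)$ with probability $\epsilon\in(0,1/2)$. A nonempty set $R$ of seeds always invests. The other ASs are strategic.

### *B. The rating system*

A *rating system* is any rule that chooses the qualities, and a message to each AS, from the RA's past signals and random draws. Each draw has finite support. An AS observes only its messages and its own actions. The system is *public* if every message reports all signals and draws so far. Otherwise it is *confidential*.

An *equilibrium* is a strategy profile in which every strategic AS acts optimally after each of its histories. Signals have full support, so Bayes' rule determines beliefs.

We use a standard existence argument [20]. Forbid strategic ASs to invest from period $T$ onward. The truncated game has an equilibrium, and for a public system backward induction gives one in strategies that depend only on the public history. Any pointwise limit point as $T\to\infty$ is an equilibrium of the full game, because discounting and full support make conditional payoffs continuous. The same holds if some ASs are held to fixed actions.

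The *two-level design* of [1], with full deployment recommended, has a parameter $q^-\in[0,1)$. It sets $q_{j,i}(t+1)=1$ if $s_i(t)=1$, and $q_{j,i}(t+1)=q^-$ otherwise. It is *strictly incentive-compatible (IC)* if
$$(1-2\epsilon)\,\delta\,(1-q^-)\,\nu_i>k\qquad\text{for all } i\notin R. \tag{1}$$

### *C. The design problem*

The *deployment rate* of AS $i$ is the long-run average of $\mathbb E\,a_i(t)$. The *security cost* is the long-run average of the expected malware received plus the investment costs, summed over ASs. Upper bounds on averages refer to the limit superior, and lower bounds to the limit inferior. A system *guarantees* a property if the property holds in all its equilibria. The RA seeks the best guarantee.

If all ASs invest at full quality, the cost is $J^{**}=\underline p\sum_i\mu_i+Nc$. If all comply with the two-level design, it is $J(q^-)=J^{**}+\epsilon b(1-q^-)\sum_i\mu_i$.

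**Definition 1**: For $z>0$, the *closure* $\mathrm{cl}(z)$ is obtained by starting from $K=R$ and repeatedly adding any AS $i$ with $z\,\nu_i(K)>k$.

**Proposition 1**: Let $z=(1-2\epsilon)\delta(1-q^-)$. The two-level design has an equilibrium in which the ASs in $\mathrm{cl}(z)$ always invest and the others never do.

**Proof**: Against this profile, investing in any period changes the payoff of AS $i$ by $b[z\,\nu_i(\mathrm{cl}(z))-k]$. For $i\notin R$ this is positive exactly when $i\in\mathrm{cl}(z)$. □

Thus on a graph with unit traffic and $k\ge1$, the two-level design with one seed cannot guarantee that even one more AS invests, however patient the ASs are.

## III. Optimal Guarantees of Public Rating Systems

### *A. Strict epochs*

An *epoch* is a rating rule of finite length that ignores everything before its start. A *plan* gives each strategic AS a pure strategy that depends only on its history within the epoch.

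The epoch is *$\Delta$-strict* if the following holds at every history of every strategic AS, in every period $t$. Provided that all ASs follow the plan after $t$, the planned action beats the other action by at least $\Delta$, however the other ASs have behaved up to and including $t$. Payoffs here are expected payoffs over the rest of the epoch, discounted to $t$.

**Lemma 1**: Let $\Delta>0$, and choose $\ell_0$ with $\delta^{\ell_0}Hb\max_i\nu_i<\Delta$. Run any sequence of $\Delta$-strict epochs, separated by $\ell_0$ idle periods in which all qualities are zero. The unique equilibrium is to follow the plans and not to invest in idle periods.

**Proof**: Consider any equilibrium. At the end of an epoch, the continuation payoff of a strategic AS $i$ is at least $0$, since it can stop investing. It is at most $\delta^{\ell_0}Hb\nu_i<\Delta$. Hence later play cannot reverse a strict preference within the epoch, and backward induction shows that the plan is followed at every history. Play in the epochs is then independent of the idle periods, so investing in those periods is a pure loss. An equilibrium exists, so it is this profile. □

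The next lemma pools many signals to remove the effect of monitoring errors, while keeping all choices strict.

**Lemma 2**: Let $\eta\in(0,1)$, $n\ge n_0:=\lceil25(1-2\epsilon)^{-2}\eta^{-4}\rceil$ and $W\ge(1+\eta)cn$. There is a function $g:\{0,1\}^n\to[0,1]$ with the following property. Suppose that an AS acts in periods $0,\dots,n-1$, sees its own signals, and maximizes
$$\mathbb E\Big[Wg(s(0),\dots,s(n-1))-c\sum_t\delta^ta(t)\Big].$$
Then at every history its optimal action beats the other by at least $c/(4\sqrt n)$. Under the optimal strategy, it invests at least $(1-\eta)n$ times in expectation, and $\mathbb E g\ge1-\eta$.

**Proof**: Put $e=1/(2(1-2\epsilon)\sqrt n)\le\eta^2/10$. Let $I$ be the number of investments and let
$$Y=\frac{1}{(1-2\epsilon)n}\sum_t(s(t)-\epsilon).$$
Under any strategy, $Y-I/n$ is a sum of martingale differences with total variance at most $e^2$. Let $g_0$ be $Y$ clipped to $[0,1]$, and set
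$$g=(1-e)g_0+\sum_t\zeta\big(s(0),\dots,s(t-1)\big)\,s(t),\qquad \zeta(\cdot)\in\{0,e/n\}.$$
Then $g\in[0,1]$ and $|g-g_0|\le e$. Hence $|\mathbb Eg-\mathbb EI/n|\le2e$ under every strategy.

Choose $\zeta$ from the longest histories to the shortest. Changing $\zeta$ at one history does not affect the advantage of investing at other histories of equal or greater length. At that history, it changes the advantage by $(1-2\epsilon)We/n\ge c/(2\sqrt n)$. One of the two values therefore gives the required margin.

Let $f=1-\mathbb EI/n$ under the optimal strategy. This strategy saves at most $cnf$ compared with always investing, so
$$W(1-f+2e)+cnf\ge W(1-2e).$$
Thus $f\le4e(1+\eta)/\eta\le8e/\eta\le\eta$, and $\mathbb Eg\ge1-f-2e\ge1-\eta$. □

### *B. Iterative Addition algorithm*

For $k>0$ and $h\in[1,\infty]$, define a map on $[0,1]^N$ by
$$\Phi_{k,h}(x)_i=\begin{cases}1,& i\in R,\\ 0,& i\notin R,\ \nu_i(x)\le k/h,\\ \min\{1,\nu_i(x)/k\},& i\notin R,\ \nu_i(x)>k/h.\end{cases}$$
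The last case says that an AS can invest as often as its inbound benefits pay for. The middle case says that it cannot invest at all if $h$ periods of benefits do not exceed the cost of one investment.

The *Iterative Addition* algorithm sets $x^0=\mathbf 1_R$ and $x^{m+1}=\Phi_{k,h}(x^m)$. The map is monotone and continuous along increasing sequences. The iterates therefore increase to its least fixed point, denoted $x(k,h)$. Every nonzero entry of an iterate, or of $x(k,h)$, is at least $1/h$.

**Theorem 1**: For every traffic matrix and seed set:

1. Every public system has an equilibrium in which each AS $i$ has deployment rate at most $x_i(k,H)$, and ASs with $x_i(k,H)=0$ never invest.
2. For $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$ and $\epsilon$, with the following property. Let $H\ge C$ and $x'=x((1+\gamma)k,H/C)$. Some deterministic public system has a unique equilibrium, in which each AS $j$ has deployment rate between $(1-\gamma)x'_j$ and $x'_j$. On every link, the long-run average of $\mathbb E[a_jq_{j,i}]$ is at least $(1-\gamma)x'_j$.

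**Proof**: *Part 1.* Let $x=x(k,H)$, and take an equilibrium in public strategies of the game truncated at $T$. At a public history in period $t$, put
$$y_i=(1-\delta)\,\mathbb E\Big[\sum_{u\ge t}\delta^{u-t}a_i(u)\ \Big|\ \text{history}\Big].$$
We show by backward induction that $y\le x$ at every public history. This is clear for $t\ge T$.

Suppose it holds in period $t+1$, and let $i\notin R$. Whatever $i$ does in period $t$, its current inbound benefit is the same, and its discounted future benefits are at most $\delta Hb\,\nu_i(x)$. By never investing again, it secures at least its current benefit. Its equilibrium costs therefore satisfy $cHy_i\le\delta Hb\,\nu_i(x)$. Hence $y_i\le\min\{1,\nu_i(x)/k\}$, which equals $x_i$ if $x_i>0$.

If $x_i=0$, then $\nu_i(x)\le k/H$, so future benefits are at most $\delta c<c$. AS $i$ does not invest in period $t$, and $y_i=0$ by the induction hypothesis.

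The bound $y\le x$ survives the limit $T\to\infty$. The sums of $\mathbb Ey_i$ and $\mathbb Ea_i(t)$ over any initial interval differ by at most $H$, which proves Part 1.

*Part 2.* Put $\eta=\gamma/10$, take $n_0$ from Lemma 2, and let
$$C=2n_0/\eta,\qquad h=H/C,\qquad \ell=\lfloor\eta H\rfloor\ge n_0h.$$
Let $x^m$ be the iterates of $\Phi_{(1+\gamma)k,h}$. An epoch consists of blocks of $\ell$ periods, played in the order $M,M-1,\dots,0$.

In block $m$, a strategic AS $i$ has the *quota* $n_i^m=\lfloor\ell x_i^m\rfloor$. If $x_i^m>0$, then $n_i^m\ge n_0$ and $n_i^m\ge(1-\eta)\ell x_i^m$. In that case its signals in the first $n_i^m$ periods of block $m$ determine, through a function $g_i^m$, the quality of all its inbound links throughout block $m-1$. All other qualities in the epoch equal $1$. The plan is not to invest outside the quota periods.

We define $g_i^m$ and the rest of the plan by induction on $m$, maintaining two properties:

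- The plan of AS $j$ in block $m$ depends only on its own signals in that block.
- AS $j$ invests at least $(1-\eta)^2\ell x_j^m$ times in block $m$, in expectation.

Both hold for $m=0$, where only seeds invest. Let $m\ge1$, $i\notin R$ and $x_i^m>0$. Let $W$ be the expected benefit of $i$ in block $m-1$ at quality $1$, discounted to the start of block $m$. By the first property, $W$ does not depend on earlier play. Since $\delta^{2\ell}\ge1-2\eta$ and $\nu_i(x^{m-1})\ge(1+\gamma)kx_i^m$,
$$W\ge\delta^{2\ell}(1-\eta)^2\,\ell\, b\,\nu_i(x^{m-1})\ge(1-4\eta)(1+\gamma)\,c\,n_i^m\ge(1+\eta)\,c\,n_i^m.$$
Take $g_i^m$ and the plan from Lemma 2. Both properties then hold for block $m$.

An action of $i$ in block $m$ affects its payoff only through its costs in that block and through $g_i^m$. The epoch is therefore $c/(4\sqrt\ell)$-strict for every $M$. Repeat it as in Lemma 1.

The quotas give the upper bound $x'_j$. The quality of a link in block $m$ is independent of the actions in that block and has mean at least $1-\eta$. So the average of $\mathbb E[a_jq_{j,i}]$ over block $m$ is at least $(1-\eta)^3x_j^m$. Since $x^m\to x'$ and $\ell_0$ does not depend on $M$, a large $M$ gives both lower bounds. □

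Monitoring errors enter Theorem 1 only through $C$. The theorem also holds, for sequential equilibria, if ASs observe their inbound traffic. An equilibrium in public strategies remains an equilibrium, and the strict preferences in Part 2 do not depend on beliefs about the other ASs' past actions.

### *C. Closing the gap between the best and the worst equilibrium*

**Theorem 2**: Suppose that every AS can be reached from a seed along links with positive traffic, and let $x^*=x(k,\infty)$.

1. In every equilibrium of every rating system, at every horizon, each AS $i$ has deployment rate at most $x_i^*$.
2. For every $\gamma>0$ and all sufficiently large $H$, some public system has a unique equilibrium, and in it each AS $i$ has deployment rate at least $x_i^*-\gamma$.
3. If also $c\le b\min\{\mu_i,\nu_i\}$ for all $i$, then $x^*=\mathbf 1$, and the system in Part 2 can be chosen with cost within $\gamma$ of the first-best cost $J^{**}$.

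**Proof**: A strategic AS has a nonnegative expected continuation payoff in every period. Averaging over periods shows that every limit point $z\in[0,1]^N$ of the vector of average investments satisfies
$$kz_i\le\nu_i(z)\qquad\text{for all } i\notin R. \tag{2}$$
We claim that (2) implies $z\le x^*$. By reachability, $x^*>0$. Let $\theta=\min\{x_i^*/z_i:z_i>0\}$, and suppose that $\theta<1$. A minimizer $i$ has $x_i^*<1$, so it is not a seed, and
$$kx_i^*=\nu_i(x^*)\ge\theta\,\nu_i(z)\ge\theta kz_i=kx_i^*.$$
Equality forces every in-neighbor of $i$ to be a minimizer too. Following a path back to a seed gives a contradiction. This proves Part 1.

As $k'\downarrow k$, the vectors $x(k',\infty)\le x^*$ increase to a fixed point of $\Phi_{k,\infty}$, and hence to $x^*$. For fixed $k'$, the positive entries of the iterates of $\Phi_{k',\infty}$ are bounded away from zero. So $x(k',h)=x(k',\infty)$ for large $h$, and Theorem 1 gives Part 2.

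In Part 3, $z=\mathbf 1$ satisfies (2), so $x^*=\mathbf 1$. The cost bound follows from the bound on $\mathbb E[a_jq_{j,i}]$ in Theorem 1. The cost $J^{**}$ is first-best because $c\le b\mu_i$ for all $i$. □

When the two-level design is strictly IC, the RA can keep using it in all but a vanishing fraction of periods.

**Proposition 2**: Suppose that (1) holds and that $x'=\mathbf 1$ in Part 2 of Theorem 1. Then some public system has a unique equilibrium, with all deployment rates equal to $1$ and cost $J(q^-)$.

**Proof**: Take the epoch above, with $M$ so large that every entry of $x^M$ is at least $0.9$. Precede it by $L$ periods of the two-level design, in which the plan is to invest. Let the signal of each AS in the last of these periods be its inbound quality throughout block $M$.

Since $b\nu_i>c$ for $i\notin R$, the advantage of investing in that last period is at least $(1-2\epsilon)(0.9)^4\ell c-c\ge c$. In earlier periods it is positive by (1). The strictness margin is independent of $L$. Apply Lemma 1 with $L\to\infty$ along the sequence of epochs. □

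## IV. Impact of the Topology

In this section the network is a simple undirected graph $G$ with unit traffic in both directions on each edge. Thus $\nu_i(x)=(Ax)_i$, where $A$ is the adjacency matrix. For a matrix $X$, let $X_S$ be $X$ with the rows and columns outside $S$ set to zero. Let $\rho(S)$ be the spectral radius of $A_S$, and let $B(v,r)$ be the ball of radius $r$ about $v$.

If $S_m$ is the support of the iterate $x^m$ of $\Phi_{k,H}$, then $x^m\le\Phi_{k,H}(x^m)$ gives
$$x^m\le\mathbf 1_R+A_{S_m}x^m/k. \tag{3}$$

### *A. The spectral threshold*

**Definition 2**: The *local spectral radius* of a family $\mathcal G$ of graphs is
$$\rho_{\rm loc}(\mathcal G)=\sup_r\ \inf_{G\in\mathcal G,\ v\in G}\rho(B(v,r)).$$

**Theorem 3**: Let $\mathcal G$ be a family of finite connected graphs of minimum degree at least $d$, and let $k<d$.

1. If $k<\rho_{\rm loc}(\mathcal G)$, then for each $\gamma\in(0,1)$ there is $H_0$ with the following property. For every $H\ge H_0$, every $G\in\mathcal G$ and every nonempty seed set, some public system guarantees that all deployment rates are at least $1-\gamma$.
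2. If $k>\rho_{\rm loc}(\mathcal G)$, there is $C_1$ with the following property. For every $H$ there are arbitrarily large $G\in\mathcal G$, each with a choice of one seed, on which every public system has an equilibrium where at most $C_1H^2$ ASs ever invest.
3. For the family of all connected $d$-regular graphs, $d\ge3$, we have $\rho_{\rm loc}=2\sqrt{d-1}$.

**Proof**: *Part 1.* Decrease $\gamma$ so that $k'=(1+\gamma)k<\min\{d,\rho_{\rm loc}\}$. Choose $r$ so that every ball of radius $r$ has spectral radius above $k'$. Let $h>\max\{1,k'\}^{2r+1}$ and $x=x(k',h)$. By Theorem 1 it suffices to show that $x=\mathbf 1$. We use two facts.

- If $x_u=1$, then $x>0$ on $B(u,2r+1)$. Indeed, induction gives $x\ge\max\{1,k'\}^{-j}$ at distance $j\le2r+1$ from $u$.
- If $x>0$ on a ball $B$ of radius $r$, then $x=1$ somewhere in $B$. Otherwise the restriction of $x$ to $B$ is a positive vector with $A_Bx\le k'x$ on $B$, which forces $\rho(B)\le k'$.

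If $v$ is a seed, then $x>0$ on $B(v,r)$. Whenever $x>0$ on $B(v,r)$, the two facts give $x>0$ on $B(v',r)$ for every neighbor $v'$ of $v$. By connectivity, $x>0$ everywhere. If $\min x<1$, a minimizing vertex would give $k'\min x\ge d\min x$, which is false.

*Part 2.* Choose $k''\in(\rho_{\rm loc},k)$ and put $C_1=(1-k''/k)^{-2}$. For any integer $r>C_1H^2$, pick $G$ and $v$ with $\rho(B(v,r))\le k''$, and let $R=\{v\}$. The spectral radius of $G$ is at least $d$, so the ball is not all of $G$, and $N>r$.

Suppose that $S_m\subseteq B(v,r)$. Then (3) gives $\|x^m\|_2^2\le C_1$. Nonzero entries are at least $1/H$, so $|S_m|\le C_1H^2<r$. The set $S_m$ is connected and contains $v$, and $S_{m+1}$ adds only neighbors of $S_m$. Hence $S_{m+1}\subseteq B(v,r)$. By induction, $x(k,H)$ has at most $C_1H^2$ nonzero entries, and Theorem 1 applies.

*Part 3.* The spectral radius $\rho_r$ of a ball of radius $r$ in the $d$-regular tree increases to $2\sqrt{d-1}$ [21]. Map the tree onto $G$ by a covering map that sends the center to $v$, and sum the ball's Perron vector over each fiber. This gives a nonzero $\varphi\ge0$, supported on $B(v,r)$, with $A\varphi\ge\rho_r\varphi$. So $\rho(B(v,r))\ge\rho_r$. Equality holds when the girth exceeds $2r+1$, and $d$-regular graphs of arbitrarily large girth exist. □

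Below the threshold, every neighborhood of bounded radius can amplify a small inflow of filtered traffic and pass it on. Above the threshold some neighborhoods cannot, and the seed's influence must reach further before it fades.

### *B. The horizon required above the threshold*

Fix $d\ge3$ and put $D=d-1$. A sequence of $d$-regular graphs with $N\to\infty$ is *near-Ramanujan* if all eigenvalues except the largest have absolute value at most $\lambda_*=2\sqrt D+o(1)$. Uniformly random $d$-regular graphs satisfy such a bound with probability tending to one [22].

**Theorem 4**: Let $2\sqrt D<k<d$, and let $\alpha\in(1/2,1)$ solve
$$D^\alpha+D^{1-\alpha}=k.$$
Take a near-Ramanujan sequence with arbitrary seed sets satisfying $1\le|R|=o(N)$. Fix $\xi>0$ and $\gamma\in(0,1)$.

1. If $H\le(N/|R|)^{\alpha-\xi}$, every public system has an equilibrium in which only $o(N)$ ASs ever invest.
2. If $H\ge(N/|R|)^{\alpha+\xi}$ and $N$ is large, some public system guarantees that all deployment rates are at least $1-\gamma$.

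Part 1 rests on the following estimate for small sets.

**Lemma 3**: Fix $p\in(1,2)$ and an integer $n\ge1$, and put $k_p=D^{1/p}+D^{1-1/p}$. Along a near-Ramanujan sequence, for large $N$, every set with $|S|\le D^{-n}N$ satisfies
$$\|(A^n)_S\|_{p\to p}\le5(n+1)k_p^n.$$

**Proof**: Non-backtracking walks of length $r$ are counted by the matrix $f_r(A)$, where
$$f_0=1,\qquad f_1=z,\qquad f_2=z^2-d,\qquad f_{r+1}=zf_r-Df_{r-1}\quad(r\ge2).$$
Its row and column sums are $f_r(d)\le2D^r$, which bounds its $1\to1$ norm. For $r\ge1$ the recurrence gives
$$f_r(2\sqrt D\cos\phi)=D^{r/2}\,\frac{\sin(r+1)\phi-D^{-1}\sin(r-1)\phi}{\sin\phi}.$$
So for $r\le n$ and large $N$, we have $|f_r|\le3(n+1)D^{r/2}$ on $[-\lambda_*,\lambda_*]$. Separating the constant eigenvector yields
$$\|f_r(A)_S\|_{2\to2}\le3(n+1)D^{r/2}+2D^r|S|/N\le5(n+1)D^{r/2}.$$
By Riesz–Thorin interpolation, $\|f_r(A)_S\|_{p\to p}\le5(n+1)D^{r/p}$.

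Next we show that $f_r(k_p)\ge D^{r/p}$. Put $u=D^{1/p}$ and $v=D^{1-1/p}\ge1$, so that $uv=D$. At $z=u+v$,
$$f_1-uf_0=v,\qquad f_2-uf_1=v^2-1,\qquad f_{r+1}-uf_r=v(f_r-uf_{r-1})\quad(r\ge2).$$
All these differences are nonnegative, so $f_r(k_p)\ge u^r$.

Finally, the recurrence gives $z^n=\sum_{r\le n}w_rf_r(z)$ with all $w_r\ge0$. Therefore
$$\|(A^n)_S\|_{p\to p}\le5(n+1)\sum_rw_rf_r(k_p)=5(n+1)k_p^n.\qquad\square$$

**Proof of Theorem 4**: *Part 1.* Choose $p$ with $\max\{1/2,\alpha-\xi\}<1/p<\alpha$. Then $k_p<k$, so we can fix $n$ with $5(n+1)k_p^n\le k^n/2$.

Suppose that $|S_m|\le D^{-n}N$. Iterate (3) $n$ times, and use the entrywise inequality $(A_{S_m})^n\le(A^n)_{S_m}$. Lemma 3 gives
$$\|x^m\|_p\le|R|^{1/p}\sum_{j<n}(d/k)^j+\tfrac12\|x^m\|_p.$$
Hence, uniformly in $m$,
$$|S_m|\le H^p\|x^m\|_p^p=O(|R|H^p)=o(N).$$
It follows that $|S_{m+1}|\le(d+1)|S_m|\le D^{-n}N$ for large $N$. By induction from $S_0=R$, the support of $x(k,H)$ has size $o(N)$. Apply Theorem 1.

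*Part 2.* Decrease $\gamma$ so that $k'=(1+\gamma)k$ is below $d$ and its exponent $\alpha'$ is below $\alpha+\xi$. Put $h=H/C$ and $x=x(k',h)$. Partition the vertices into
$$Z=\{x=0\},\qquad S=\{0<x<1\},\qquad U=\{x=1\}.$$
We have $Ax\le k'/h$ on $Z$, $Ax=k'x$ on $S$, and $Ax\le d$ on $U$. Since $\sum_v(Ax)_v=d\sum_vx_v$,
$$(d-k')\sum_{v\in S}x_v\le k'|Z|/h. \tag{4}$$
If $Z$ is empty, then (4) gives $x=\mathbf 1$, and Theorem 1 finishes the proof. Suppose instead that $Z$ is nonempty for arbitrarily large $N$. Let $r+1$ be its distance from $R$.

*Step 1: $r$ is large.* Let $y_j$ be the minimum of $x$ over vertices within distance $j$ of $R$. Then $y_0=1$, $y_r>0$ and $y_{r+1}=0$. If $1\le j\le r$ and $y_j<1$, a minimizing vertex lies in $S$ and has a neighbor closer to $R$. Thus
$$k'y_j\ge y_{j-1}+Dy_{j+1}.$$
Define $\theta_0=0$ and $\theta_{j+1}=1/(k'-D\theta_j)$. This sequence increases to $D^{-\alpha'}<1$, the smaller root of $D\theta^2-k'\theta+1=0$. Downward induction from $j=r+1$ gives $y_j\ge\theta_{r+1-j}\,y_{j-1}$, the case $y_j=1$ being immediate.

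Some vertex of $Z$ has a neighbor within distance $r$ of $R$. Therefore
$$\theta_1\cdots\theta_r\le y_r\le k'/h.$$
As $h\to\infty$, this forces $r\to\infty$ and $D^{r}\ge h^{(1-o(1))/\alpha'}$. Hence $D^r\ge(N/|R|)^{1+\xi'}$ for some fixed $\xi'>0$.

*Step 2: $Z$ and $S$ are small.* Let $Q_r$ be the Chebyshev polynomial of the first kind of degree $r$. No walk of length at most $r$ joins $R$ to $Z$, so
$$0=\mathbf 1_Z^{\top}Q_r(A/\lambda_*)\mathbf 1_R\ge Q_r(d/\lambda_*)\frac{|Z||R|}{N}-\sqrt{|Z||R|}.$$
For $z\ge1$ we have $Q_r(z)\ge\frac12(z+\sqrt{z^2-1})^r$. Thus $Q_r(d/\lambda_*)\ge\frac12(\sqrt D-o(1))^r$, and Step 1 gives
$$|Z|/N\le4(N/|R|)\,D^{-r(1-o(1))}\to0.$$
Since $x\ge1/h$ on $S$, (4) gives $|S|=O(|Z|)$. Hence $|U|\ge N/2$ for large $N$.

*Step 3: contradiction.* The number of edges leaving a set $U$ is at least $(d-\lambda_*)|U|(N-|U|)/N$ [21]. Here this is at least $(d-\lambda_*)|Z|/2$. Because $h>k'$, none of these edges ends in $Z$. So
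$$k'\sum_{v\in S}x_v=\sum_{v\in S}(Ax)_v\ge(d-\lambda_*)|Z|/2.$$
This contradicts (4) for large $h$. □

Theorem 4 gives the rate at which seeds substitute for patience, and shows that their placement does not affect the exponent. The positive parts of Theorems 3 and 4 establish $x'=\mathbf 1$. If (1) also holds, Proposition 2 therefore raises the guaranteed rate to exactly $1$, at cost $J(q^-)$.

## V. Optimal Guarantees of Confidential Rating Systems

The lower bounds above use the fact that all ASs share one forecast of the future. With private messages, one AS can be confident that a neighbor will invest for a long time while that neighbor expects to stop at once. In this section it is essential that ASs observe only the RA's messages and their own actions.

**Theorem 5**: Take any traffic matrix, seed set and discount factor, and suppose that (1) holds. Let $K=\mathrm{cl}\big((1-2\epsilon)(H-1)\big)$.

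1. If $K\ne\mathcal N$, every rating system has an equilibrium in which no AS outside $K$ ever invests.
2. If $K=\mathcal N$, some confidential system has a unique equilibrium, with all deployment rates equal to $1$ and cost $J(q^-)$.

**Proof**: *Part 1.* Hold the ASs outside $K$ to action $0$, and take an equilibrium among the others. Let $i\notin K$ invest once, at any history. This changes the law of its current signal by $1-2\epsilon$ in total variation. Its discounted future benefits always lie in $[0,(H-1)b\,\nu_i(K)]$. Its gain is therefore at most $(1-2\epsilon)(H-1)b\,\nu_i(K)-c\le0$. By the one-shot deviation principle, the profile is an equilibrium.

*Part 2.* Number the strategic ASs $1,\dots,n$ in the order in which they join the closure, and put $K_i=R\cup\{1,\dots,i-1\}$. By (1) and Definition 1, there are $\eta\in(0,1/2)$, $\Delta\in(0,c]$ and an integer $w$ such that, for all strategic $i$,
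$$(1-\eta)^2(1-2\epsilon)(\delta+\dots+\delta^w)\,b\,\nu_i(K_i)\ge c+\Delta, \tag{5}$$
$$(1-\eta)^2(1-2\epsilon)\,\delta(1-q^-)\,b\,\nu_i\ge c+\Delta. \tag{6}$$
Choose an integer $L$ with $(1-\eta)^{L-1}\le\eta^2$, and put $L_i=L+(n-i)w$.

An epoch has two free parameters, a probability $\pi_1\in(0,1/4]$ and a time $t_1$. Define
$$\pi_{i+1}=\frac{\eta^{L_1+1}}{2n}\,\pi_i\quad(1\le i\le n),\qquad \beta=\pi_{n+1},\qquad \pi_0=1-\sum_{i=1}^n\pi_i-n\beta.$$
Then $\pi_0\ge1-2\pi_1$ and $\pi_0\ge\beta/\eta$. Put $m_t=\pi_0(1-\eta)^{\max\{0,t-t_1\}}$, and let $t_0>t_1$ be the first time with $m_t<\beta/\eta$. The epoch consists of periods $0,\dots,t_0+L_1+w$.

At the start, the RA secretly draws a scenario and privately gives each strategic AS the label "main" or "probe". In each period it privately tells each AS whether it is asked to invest. These messages do not depend on signals. The plan is to invest exactly when asked. The scenarios are as follows.

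- **Main scenario** (probability $\pi_0$). All are labeled main and are asked in periods $0,\dots,\tau$, where $\tau\le t_0+L-1$ is random. For $t\le t_0+L-1$, the joint probability of this scenario and $\tau\ge t$ is $m_t$.
- **Bridge $i$** (probability $\beta$ for each $i$). AS $i$ is labeled main and is asked in periods $0,\dots,t_0+L-1$. Every other strategic AS $j$ is labeled probe and is asked in periods $t_0,\dots,t_0+L_j$.
- **Probe $i$** (probability $\pi_i$). All are labeled probe. Each $j<i$ is asked in periods $t_0,\dots,t_0+L_j$, and no $j>i$ is asked. AS $i$ is asked at $t_0$. After a request at $t<t_0+L_i$, it is asked at $t+1$ with probability $\eta$, and otherwise never again. It is not asked after $t_0+L_i$.

When an AS labeled main is asked at $t$, the two-level design sets its inbound quality at $t+1$. Seeds are treated in the same way in the main scenario. In Probe $i$, if the last request to $i$ occurs at $t$, its inbound quality equals $s_i(t)$ in periods $t+1,\dots,t+w$. All other qualities are zero.

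We show that the epoch is $\Delta$-strict. An AS's belief about the RA's draw depends only on its messages, and so it is unaffected by anyone's behavior. An AS that is not asked loses $c$ by investing, because that signal is unused.

*A probe AS $j$ is asked at $t_0+u$.* The probability of Probe $j$ together with this message history is $\pi_j\eta^u\ge\pi_j\eta^{L_1}$. The other consistent scenarios are bridges and probes with higher index. Their total probability is at most $2n\pi_{j+1}=\eta\,\pi_j\eta^{L_1}$. So with conditional probability at least $(1-\eta)^2$, the scenario is Probe $j$ and this request is the last. In that event all of $K_j$ invests for the next $w$ periods, since $L_{j'}\ge L_j+w$ for $j'<j$. By (5), the advantage of investing is at least $\Delta$.

*A main AS $i$ is asked at $t$.* The consistent events are the main scenario with $\tau\ge t$, of probability $m_t$, and Bridge $i$, of probability $\beta$. We bound the conditional probability that all other ASs invest at $t+1$.

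- If $t<t_0$, then $\beta\le\eta m_t$, and the probability is at least $m_{t+1}/(m_t+\beta)\ge(1-\eta)^2$.
- If $t_0\le t<t_0+L-1$, it is at least $(m_{t+1}+\beta)/(m_t+\beta)\ge1-\eta$.
- If $t=t_0+L-1$, then $m_t\le\eta^2m_{t_0}\le\eta\beta$, and it is at least $\beta/(m_t+\beta)\ge1-\eta$.

By (6), the advantage of investing is again at least $\Delta$.

The margin $\Delta$ does not depend on $\pi_1$ or $t_1$, and the length of the epoch after $t_1$ does not depend on $t_1$. Apply Lemma 1 to epochs with $\pi_1\to0$, choosing $t_1$ so large that the rest of each epoch and its idle periods have length $o(t_1)$. With probability $\pi_0\to1$, all ASs invest under the two-level design up to time $t_1$. The deployment rates are therefore $1$, and the cost is $J(q^-)$. □

The probes create rare situations in which each AS behaves temporarily like a seed. The bridges use these situations to start the backward induction for the main scenario.

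**Corollary 1**: On a connected graph with $N\ge2$, unit traffic and one seed, suppose that (1) holds. Some rating system guarantees deployment rate $1$ for all ASs if and only if
$$H>1+\frac{k}{1-2\epsilon}.$$

**Proof**: If the inequality holds, one neighbor in the closure suffices to join it. If it fails, no AS joins the seed. □

## VI. Illustrative Results

Take connected $4$-regular graphs with unit traffic and $\epsilon=0.01$. They all have critical traffic $4$, so the analysis of [1] treats them alike. The spectral threshold for the whole class is $2\sqrt3\approx3.46$. For square tori it is $4$, by the covering argument of Theorem 3 with $\mathbb Z^2$ in place of the tree.

For $k>3$, an AS joins the closure in Proposition 1 only after all four of its neighbors. To guarantee full deployment with the two-level design, the non-seeds must therefore form an independent set, so $|R|\ge N/2$. Table 1 compares this with the new designs. For $k=3.7$, the exponent is $\alpha=\log_32.5\approx0.834$.

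| Design and network | $k=3.2$ | $k=3.7$ |
|---|---|---|
| Two-level, any horizon | at least $N/2$ seeds | at least $N/2$ seeds |
| Public, one seed, torus | bounded $H$ | bounded $H$ |
| Public, one seed, random regular graph | bounded $H$ | $H=N^{\alpha+o(1)}$ |
| Confidential, one seed, any connected graph | $H\ge6$ suffices | $H\ge18$ suffices |

Table 1. Requirements for guaranteeing full deployment on $4$-regular graphs. The last row uses $q^-=0$.

The public bounds contain the constant $C$, which is large and has not been optimized. The confidential system uses very small probabilities. These constructions establish what is possible, and practical versions would need tuning.

## VII. Related Works

The investment game and the two-level design come from [1], which studies the compliant equilibrium. Multiple equilibria and tipping in interdependent security appear in [2], and the bootstrapping of Internet security technologies is studied in [3][4]. Earlier work on removing bad equilibria falls into two groups.

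The first group seeds a fixed threshold process. Morris [5] showed that best-response contagion from a finite set cannot take over an infinite bounded-degree network if adoption requires more than half of one's neighbors. Minimum seed sets are hard to approximate [7], and there are bounded-degree expanders that need linearly many seeds already at threshold two [6]. Proposition 1 places the design of [1] in this group. Theorem 3 shows that history-dependent rewards in kind lead to a different, spectral threshold.

The second group designs information or payments. In static supermodular games, unique implementation requires sequential obedience, which is stronger than ordinary obedience [8]; see [9] for payments. The closest conclusion to our Theorem 2 is that of Koh, Sanguanmoo and Uzui [10]. They close the gap between the best and worst equilibria in dynamic coordination games, using switching frictions and an uncertain state in which the desired action is dominant. Here payoffs are commonly known, investing is strictly dominated within each period, and actions are monitored with errors. We also determine how the necessary patience depends on the network.

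Several ingredients are borrowed. Committed players start a backward induction in [11]. Terminal phases support earlier cooperation in [12], and Smith [13] brings players into such phases one after another. Gradual contribution is studied in [14], and Lemma 2 is a strict version of a review contract [15]. The scenarios in Theorem 5 draw on the email game [16] and on horizons that are not commonly known [17].

On the network side, Wolitzky [18] characterizes maximal cooperation by a greatest fixed point, and Elliott and Golub [19] relate a spectral radius to Pareto improvements. Neither concerns the worst equilibrium. The interval between $2\sqrt{d-1}$ and $d$ also separates local from global survival of branching random walks on trees [24]. The polynomial and interpolation methods of Section IV are standard for Ramanujan graphs; see [21][23].

## VIII. Conclusions

We determined how much security a rating agency without money can guarantee in every equilibrium. When all ASs are reachable from the seeds and sufficiently patient, public ratings guarantee almost the best equilibrium deployment. On undirected graphs with unit traffic, a local spectral radius decides whether a bounded horizon suffices. On near-Ramanujan graphs above this threshold, the required horizon grows with an explicit exponent. When two-level ratings are strictly IC and inbound quality is unobserved, confidential ratings replace that barrier by an exact closure condition. We have not settled the critical case $k=\rho_{\rm loc}$, or whether Theorem 5 holds when ASs observe their inbound traffic.
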